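# The optimal number of projections for minimizing the spectral radius in relative scale

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimization, with relative accuracy $\delta$, of the spectral radius of a symmetric matrix that depends linearly on a vector from a closed convex set $Q$. Nesterov's smoothing technique solves this problem with $O(\frac1\delta\sqrt{r\ln r})$ Euclidean projections onto $Q$, where $r$ bounds the rank of the matrix. We show that $O(\sqrt{r/\delta}+r^2\ln 2r)$ projections suffice. More precisely, for all $r\ge4$ and $\delta\in(0,1]$ we determine, up to an absolute constant factor, the number of projections needed by deterministic methods. It is $\sqrt r/\delta$ for $\delta\ge r^{-1/2}$, then $(r/\delta)^{2/3}$ down to $\delta=r^{-2}$, and $r^2\ln\frac{e}{r^2\delta}+\sqrt{r/\delta}$ for smaller $\delta$. The new method solves auxiliary convex problems that are harder than a gradient step, but their dimensions are bounded in terms of $r$ and $\delta$ alone.

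**Keywords:** semidefinite optimization, relative accuracy, complexity theory, projection oracle, volumetric barrier, level methods, lower bounds.

## 1 Introduction

**Motivation.** Let $A_1,\dots,A_m$ be linearly independent symmetric $n\times n$ matrices. Put $A(y)=\sum_i y^{(i)}A_i$, and assume that $\operatorname{rank}A(y)\le r$ for all $y$. Given a nonempty closed convex set $Q\subset R^m$ with $0\notin Q$, consider the problem

$$\phi_*=\min_{y\in Q}\phi(y),\qquad \phi(y)=\rho(A(y)),\tag{1.1}$$

where $\rho$ is the spectral radius. A *$\delta$-solution* is a point $y\in Q$ with $\phi(y)\le(1+\delta)\phi_*$. The Gram matrix $G$ of the $A_i$ defines a Euclidean norm $\|y\|_G$, equal to the Frobenius norm of $A(y)$. By a *projection* we mean the computation of a nearest point of $Q$ in this norm.

Nesterov [10, Section 5] proved that a gradient method finds a $\delta$-solution in

$$\tfrac4\delta\sqrt{(1+\delta)r\ln r}\tag{1.2}$$

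iterations, with two projections in each. This estimate does not involve $n$, $m$ or the data, and the method uses $Q$ only through projections. For spectral linear regression, Nesterov and Rodomanov [11] later obtained cheaper iterations, whose number is proportional to $\delta^{-2}$. The logarithm in (1.2) can be removed by routine means (see the Appendix), but we know of no earlier bound of this kind below the order $\sqrt r/\delta$. Interior-point methods need more access to $Q$ than projections in a fixed norm, and the bounds for classical cutting plane methods grow with $m$.

In this paper we find the best possible replacement for (1.2). Define

$$T(r,\delta)=\begin{cases}\sqrt r/\delta, & r^{-1/2}\le\delta\le1,\\[2pt] (r/\delta)^{2/3}, & r^{-2}\le\delta<r^{-1/2},\\[2pt] r^2\ln\dfrac{e}{r^2\delta}+\sqrt{r/\delta}, & 0<\delta<r^{-2}.\end{cases}$$

**Main Theorem.** *A $\delta$-solution of (1.1) can be found deterministically with $O(T(r,\delta))$ projections. For all $r\ge4$ and $\delta\in(0,1]$, every deterministic method that accesses $Q$ only by projections needs $\Omega(T(r,\delta))$ of them on some instance.*

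Since $T(r,\delta)=O(\sqrt{r/\delta}+r^2\ln2r)$, the dependence on the accuracy improves from $\delta^{-1}$ to $\delta^{-1/2}$, with no assumption added to those of [10]. The theorem counts projections rather than arithmetic operations. As in [10], auxiliary convex problems are assumed to be solved exactly. Ours are more expensive, and we discuss their size at the end of Section 5.

The closest results in technique are due to Martínez-Rubio, Bullins, Guzmán and Molina [8] and to Loginov et al. [7]. They minimize smooth functions on the $l_1$-ball at a cubic rate, up to logarithms, by level methods whose centers move slowly. Our exponent $2/3$ has the same origin, and we follow [7] in accepting or rejecting a step according to its displacement. The new ingredients are a volumetric center that loses no logarithms, a way to carry it between changing subspaces of dimension at most $r^2$, and the resisting oracle for the lower bound.

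**Contents.** Section 2 introduces a volumetric function built on a spectral function of a symmetric matrix, and bounds the number of deep cuts that it admits. Section 3 combines it with a level method. Section 4 applies this method to the maximal eigenvalue, with absolute accuracy. The two halves of the Main Theorem are proved in Sections 5 and 6. The Appendix contains the smoothing estimate used for low accuracy and for the starting point.

**Notation.** $\mathcal S_N$ is the space of real symmetric $N\times N$ matrices, and $\Delta_N=\{Z\in\mathcal S_N:Z\succeq0,\ \operatorname{tr}Z=1\}$. Inner products and unmarked norms are Euclidean, so for matrices $\|\cdot\|$ is the Frobenius norm. For an operator $H\succ0$ we write $\|h\|_H=\langle Hh,h\rangle^{1/2}$. The nearest point map onto a closed convex set $K$ is $P_K$, and $X\oplus Y$ is a block-diagonal matrix. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

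## 2 Volumetric functions of symmetric matrices

Let $p\ge1$, $\alpha=\frac{p+1}2$ and $\mathbb E=\mathcal S_p\times\mathbb F$, where $\mathbb F$ is a finite-dimensional Euclidean space, possibly trivial. For $\xi=(W,x)\in\mathbb E$ with $W\succ0$, put

$$\psi(\xi)=\alpha\,(2\operatorname{tr}W-\ln\det W)+\tfrac12\|x\|^2 .$$

Let $s_1,\dots,s_k$ be nonconstant affine functions on $\mathbb E$, called *cuts*, with gradients $g_i$. Assume that the set $D=\{\xi:W\succ0,\ s_i(\xi)>0\text{ for all }i\}$ is nonempty. For $\xi\in D$ and $w\in R^k_+$ define

$$H(\xi,w)=\nabla^2\psi(\xi)+\sum_i w_i\frac{g_ig_i^T}{s_i(\xi)^2},\qquad \Phi(\xi,w)=\psi(\xi)+\tfrac12\ln\det H(\xi,w)-\tfrac12\sum_iw_i,$$

$$V(\xi)=\max_{w\ge0}\Phi(\xi,w),\qquad V^*=\min_{\xi\in D}V(\xi).$$

This is a variant of Vaidya's volumetric barrier [14]; see [1] for its semidefinite version. The idea of optimizing the weights comes from Lee and Sidford [4], and a quadratic term appears in [5].

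The maximum is attained, and the maximizers are bounded locally uniformly in $\xi$, because $\ln\det H$ grows only logarithmically in $w$. The operator $M\mapsto W^{-1}MW^{-1}$ on $\mathcal S_p$ has determinant $(\det W)^{-(p+1)}$. Hence

$$V(\xi)\ge\Phi(\xi,0)=2\alpha(\operatorname{tr}W-\ln\det W)+\tfrac12\|x\|^2+\tfrac12\dim\mathcal S_p\cdot\ln\alpha .\tag{2.1}$$

So each sublevel set of $V$ lies in a compact subset of $\{W\succ0\}$. On that subset $V\to\infty$ as $s_i\to0$, as we see by taking $w_i=1$. Thus the minimum is also attained.

**Lemma 1.** *The function $V$ is convex. Let $\bar\xi$ be its minimizer. There is $\bar w\ge0$ such that, with $\bar H=H(\bar\xi,\bar w)$ and $\nu=\|\xi-\bar\xi\|_{\bar H}$, every $\xi\in D$ satisfies*

$$\Phi(\xi,\bar w)\ge V^*+\frac{\nu^2}{2(1+\nu)}.\tag{2.2}$$

*If $\nu<1$, then also $H(\xi,\bar w)\preceq(1-\nu)^{-2}\bar H$.*

**Proof:** First let $\bar\xi=(\bar W,\bar x)$ and $\xi=(W,x)$ be arbitrary points of $D$, and fix $w\ge0$. Put $\xi_t=(W_t,x_t)=\bar\xi+t(\xi-\bar\xi)$. Let $a_j$ be the eigenvalues of $\bar W^{-1/2}(W-\bar W)\bar W^{-1/2}$, and let $b_i=s_i(\xi)/s_i(\bar\xi)-1$. All these numbers exceed $-1$. There are vectors $v_j$, independent of $t$, with $W_t^{-1}=\sum_jv_jv_j^T/(1+ta_j)$. Therefore

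$$\operatorname{tr}(W_t^{-1}MW_t^{-1}M)=\sum_{j,j'}\frac{\langle Mv_j,v_{j'}\rangle^2}{(1+ta_j)(1+ta_{j'})}.$$

It follows that $H(\xi_t,w)=\sum_le^{\theta_l(t)}u_lu_l^T$, where the vectors $u_l\in\mathbb E$ do not depend on $t$, and each $\theta_l(t)$ has one of the forms

$$0,\qquad-\ln(1+ta_j)-\ln(1+ta_{j'}),\qquad-2\ln(1+tb_i).$$

By the Cauchy–Binet formula, $\ln\det\sum_le^{\theta_l}u_lu_l^T$ is the logarithm of a nonnegative combination of exponentials of linear forms in $\theta$. So it is convex in $\theta$. Its partial derivatives at $\theta=0$ are $\sigma_l=\langle H(\bar\xi,w)^{-1}u_l,u_l\rangle\ge0$. Thus $\ln\det H(\xi,w)$ exceeds its linearization at $\bar\xi$ by at least $\sum_l\sigma_l(\theta_l(1)-\theta_l'(0))$, and all terms of this sum are nonnegative.

Keep only the terms of the cuts, and write $\omega(\tau)=\tau-\ln(1+\tau)\ge0$. We obtain

$$\Phi(\xi,w)-\Phi(\bar\xi,w)-\langle\nabla_\xi\Phi(\bar\xi,w),\xi-\bar\xi\rangle\ \ge\ \alpha\sum_j\omega(a_j)+\tfrac12\|x-\bar x\|^2+\sum_i\sigma_i\omega(b_i),\tag{2.3}$$

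where $\sigma_i=w_i\|g_i\|^2_{H(\bar\xi,w)^{-1}}/s_i(\bar\xi)^2$. In particular, $\Phi(\cdot,w)$ and $V$ are convex.

Now let $\bar\xi$ minimize $V$. The function $\Phi$ is concave in $w$. Apply the minimax theorem to a small closed ball around $\bar\xi$ and a box containing all the corresponding maximizers. It gives $\bar w$ with $\Phi(\cdot,\bar w)\ge V^*$ on the ball. Hence $\Phi(\bar\xi,\bar w)=V^*$, $\nabla_\xi\Phi(\bar\xi,\bar w)=0$, and $\bar w$ maximizes $\Phi(\bar\xi,\cdot)$ on $R^k_+$.

The last fact means that $\|g_i\|_{\bar H^{-1}}\le s_i(\bar\xi)$, with equality when $\bar w_i>0$. Consequently $\sigma_i=\bar w_i$ and $|b_i|\le\nu$. Also,

$$\nu^2=\alpha\sum_ja_j^2+\|x-\bar x\|^2+\sum_i\bar w_ib_i^2,$$

so $|a_j|\le\nu$ because $\alpha\ge1$. Now (2.2) follows from (2.3) and the inequality $\omega(\tau)\ge\tau^2/(2(1+|\tau|))$. Finally, if $\nu<1$, then $e^{\theta_l(1)}\le(1-\nu)^{-2}$ for all $l$. □

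Call $c\in D$ a *center* if $V(c)\le V^*+\frac1{40}$.

**Corollary 1.** *Adding a cut $s$ that vanishes at a center $c$ increases $V^*$ by at least $\frac1{40}$.*

**Proof:** The last term in (2.2) increases with $\nu$ and equals $\frac1{40}$ at $\nu=\frac14$. Hence $\|c-\bar\xi\|_{\bar H}\le\frac14$. Let $\xi\in D$ and $s(\xi)>0$. If $\nu\ge\frac14$, the weights $(\bar w,0)$ show that the new value at $\xi$ is at least $V^*+\frac1{40}$.

Otherwise, with $g=\nabla s$, we have $s(\xi)\le\frac12\|g\|_{\bar H^{-1}}$ and $\|g\|_{H(\xi,\bar w)^{-1}}\ge\frac34\|g\|_{\bar H^{-1}}$. The weights $(\bar w,1)$ then give a value of at least $V^*+\frac12\ln(1+\frac94)-\frac12>V^*+\frac1{40}$. □

A *model* consists of a function $\psi$ and cuts as above, together with an affine map $\pi:\mathbb E\to\mathcal S_N$. Denote the linear part of $\pi$ by $J$. For an operator $\Sigma\succ0$ on $\mathbb E$, put

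$$\Psi(\xi,\Sigma)=\psi(\xi)+\tfrac12\left[\operatorname{tr}(\nabla^2\psi(\xi)\Sigma)-\ln\det\Sigma-\dim\mathbb E\right].$$

The model *covers a set $K\subseteq\mathcal S_N$ at scale $\eta$ with budget $B$* if every $Z\in K$ has a *witness*, that is, a pair $(\xi,\Sigma)$ with $\xi\in D$, $\Sigma\succ0$ and

$$\pi(\xi)=Z,\qquad J\Sigma J^*\preceq\eta^2I,\qquad\|g_i\|_\Sigma\le s_i(\xi)\ \text{ for all }i,\qquad\Psi(\xi,\Sigma)\le V^*+B.$$

This property passes to subsets of $K$. Witnesses are needed only in the analysis.

**Theorem 1.** *Let a model cover a nonempty closed convex set $K$ at scale $\eta$ with budget $B$. Then $B\ge0$. Further, let $c$ be a center, $\hat Z=\pi(c)$ and $Z=P_K(\hat Z)$. If $\|\hat Z-Z\|>\eta$, then after adding the cut*

$$s(\xi)=\langle\hat Z-Z,\ \hat Z-\pi(\xi)\rangle\tag{2.4}$$

*the model covers $K$ at scale $\eta$ with budget $B-\frac1{40}$.*

**Proof:** Let $(\xi,\Sigma)$ be a witness of a point of $K$. For $H=H(\xi,w)$ we have

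$$\ln\det H\le\operatorname{tr}(H\Sigma)-\ln\det\Sigma-\dim\mathbb E,\qquad\operatorname{tr}(H\Sigma)\le\operatorname{tr}(\nabla^2\psi(\xi)\Sigma)+\sum_iw_i.$$

Hence $V^*\le V(\xi)\le\Psi(\xi,\Sigma)$, and $B\ge0$. Since $\pi(\xi)\in K$,

$$s(\xi)\ge\|\hat Z-Z\|^2>\eta\|\hat Z-Z\|\ge\|\nabla s\|_\Sigma .$$

As $s(c)=0$, the function $s$ is nonconstant. Every witness satisfies the condition for the new cut, and it remains to apply Corollary 1. □

We need two constructions of models. The first supplies an initial model. For an $N\times p$ matrix $U$ with orthonormal columns, let

$$K_U=\{UMU^T:\ M\succeq0,\ \operatorname{tr}M\le1\}.$$

**Lemma 2.** *For any $\eta>0$, the model with $\mathbb F=\{0\}$, no cuts, and $\pi(W)=\eta\sqrt\alpha\,U(W-I)U^T$ covers $K_U$ at scale $\eta$ with budget $2\sqrt p/\eta$.*

**Proof:** Without cuts, (2.1) is an equality, so $V^*=2\alpha p+\frac12\dim\mathcal S_p\cdot\ln\alpha$. For $Z=UMU^T\in K_U$, take $W=I+M/(\eta\sqrt\alpha)$ and $\Sigma=I/\alpha$. Then $\pi(W)=Z$ and $J\Sigma J^*\preceq\eta^2I$. Since $W\succeq I$, we have $\nabla^2\psi(W)\preceq\alpha I$ and $\ln\det W\ge0$. Therefore $\Psi(W,\Sigma)\le V^*+2\sqrt\alpha/\eta$, and $\alpha\le p$. □

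The second construction changes the set and the scale while keeping all cuts. Its cost is small when the new set lies near a subspace of low dimension.

**Lemma 3.** *Let a model cover $K$ at scale $\eta$ with budget $B$. Let $h(Z)=Z_0+a(Z-Z_0)$ with $a>0$, and let $0<\eta'\le a\eta$. Suppose that a set $K'$ and a subspace $E$ of $\mathcal S_N$ satisfy*

$$P_EK'\subseteq P_Eh(K),\qquad\|Z'-P_EZ'\|\le\varrho\quad\text{for all }Z'\in K'.$$

*Consider the model on $\mathbb E\times E^\perp$ with the same cuts and with*

$$\psi'(\xi,x')=\psi(\xi)+\tfrac12\|x'\|^2,\qquad\pi'(\xi,x')=P_Eh(\pi(\xi))+\eta'x'.$$

*It covers $K'$ at scale $\eta'$ with budget*

$$B+\dim E\cdot\ln\frac{a\eta}{\eta'}+\frac{\varrho^2}{2\eta'^2}.$$

**Proof:** The new volumetric function is $V(\xi)+\frac12\|x'\|^2$, so $V^*$ does not change. Given $Z'\in K'$, choose $Z\in K$ with $P_EZ'=P_Eh(Z)$, and let $(\xi,\Sigma)$ be its witness. Put $\theta=\eta'/(a\eta)\le1$ and $M=P_EJ\Sigma^{1/2}$. Let $\Pi$ be the orthogonal projector onto the range of $M^*$, so that $M\Pi=M$ and $\operatorname{rank}\Pi\le\dim E$. Define

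$$x'=(Z'-P_EZ')/\eta',\qquad\Sigma_1=\Sigma^{1/2}\big(I-(1-\theta^2)\Pi\big)\Sigma^{1/2},\qquad\Sigma'=\Sigma_1\oplus I.$$

Then $\pi'(\xi,x')=Z'$. The conditions for the cuts hold because $\Sigma_1\preceq\Sigma$. For the linear part $J'$ of $\pi'$ we get

$$J'\Sigma'J'^*=a^2\theta^2MM^*+\eta'^2P_{E^\perp}\preceq\eta'^2I.$$

Finally, $\ln\det\Sigma_1\ge\ln\det\Sigma+2\dim E\cdot\ln\theta$. Together with $\Sigma_1\preceq\Sigma$, this shows that $\Psi$ grows by at most $\dim E\cdot\ln\frac1\theta+\frac12\|x'\|^2$. □

## 3 Level method with one projection per iteration

Let $\mathcal Q\subseteq\mathcal S_N$ be closed and convex, and let $\lambda^*=\min_{X\in\mathcal Q}\lambda_{\max}(X)$ be attained at $X^*$. Suppose that we know $Y_0\in\mathcal S_N$ and $R>0$ with $\|Y_0-X^*\|\le R$.

A *bundle* is a nonempty finite set $\mathcal B\subset\mathcal Q$. Put

$$u(\mathcal B)=\min_{X\in\operatorname{conv}\mathcal B}\lambda_{\max}(X),\qquad K(\mathcal B,\ell)=\{Z\in\Delta_N:\langle Z,X\rangle\ge\ell\ \text{ for all }X\in\mathcal B\}.$$

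Then $u(\mathcal B)\ge\lambda^*$. By the minimax theorem, $K(\mathcal B,\ell)$ is nonempty exactly when $\ell\le u(\mathcal B)$.

Like the level methods of [6], our scheme works in stages. A stage receives a bundle $\mathcal B$, a number $L\le\lambda^*$ with $L<u(\mathcal B)$, and a scale $\eta>0$. It fixes

$$\mu=\tfrac14(u(\mathcal B)-L),\qquad\ell=L+2\mu,\qquad\gamma=\mu/\eta^2 .$$

It also receives a model covering $K(\mathcal B,\ell)$ at scale $\eta$ with some budget $B$.

> **Stage.** Set $Y=Y_0$ and repeat the following steps.
>
> 1. Find a center $c$. Set $\hat Z=\pi(c)$ and $X=P_{\mathcal Q}(Y-\gamma\hat Z)$.
> 2. If $u(\mathcal B\cup\{X\})\le L+3\mu$, stop and return $\mathcal B_+=\mathcal B\cup\{X\}$ and $L_+=L$.
> 3. Add $X$ to $\mathcal B$. Compute $Z=P_{K(\mathcal B,\ell)}(\hat Z)$.
> 4. If $\|\hat Z-Z\|>\eta$, add the cut (2.4) (*null step*). Otherwise set $Y:=X+\gamma(\hat Z-Z)$ (*serious step*).
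> 5. If $\lceil R^2\eta^2/\mu^2\rceil$ serious steps have been made, stop and return $\mathcal B_+=\mathcal B$ and $L_+=L+\mu$.

The serious step is a correction of the type introduced by Tseng [13], with $\hat Z$ as a prediction of $Z$.

**Theorem 2.** *The stage makes $j\le40B$ null steps and at most $R^2\eta^2/\mu^2+1+j$ projections onto $\mathcal Q$. Its output satisfies*

$$L_+\le\lambda^*\le u(\mathcal B_+)\le L_++3\mu .$$

*For the final value of $\mathcal B$, the final model covers $K=K(\mathcal B,\ell)$ at scale $\eta$ with budget $B-j/40\ge0$. The set $K(\mathcal B,L+3\mu)$ is nonempty, and each of its points $Z_0$ satisfies*

$$K(\mathcal B_+,\ell')\subseteq Z_0+3(K-Z_0)\qquad\text{for all }\ell'\ge L.\tag{3.1}$$

**Proof:** Step 2 keeps $u(\mathcal B)>L+3\mu$ throughout the stage. Thus the sets $K(\mathcal B,\ell)$ are nonempty and decreasing, and the statements on null steps and budget follow from Theorem 1. The count of projections and the inequality $u(\mathcal B_+)\le L_++3\mu$ follow from the stopping rules.

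Consider a serious step, and denote the new value of $Y$ by $Y'$. The matrix $Y-Y'-\gamma Z=Y-\gamma\hat Z-X$ is an outer normal to $\mathcal Q$ at $X$. Hence

$$\langle Y-Y',X-X^*\rangle\ge\gamma\langle Z,X-X^*\rangle\ge\gamma(\ell-\lambda^*).$$

Therefore

$$\begin{aligned}\|Y-X^*\|^2-\|Y'-X^*\|^2&=\|Y-X\|^2-\|Y'-X\|^2+2\langle Y-Y',X-X^*\rangle\\&\ge2\gamma(\ell-\lambda^*)-\gamma^2\eta^2.\end{aligned}$$

If $\lambda^*<L+\mu$, the right-hand side exceeds $\mu^2/\eta^2$, so the stage cannot stop at Step 5. This proves $L_+\le\lambda^*$.

Finally, let $Z'\in K(\mathcal B_+,\ell')\subseteq K(\mathcal B,L)$. Then $\frac23Z_0+\frac13Z'\in K(\mathcal B,L+2\mu)$, which is (3.1). □

## 4 Minimizing the maximal eigenvalue

The simplest application is the problem

$$\min_{y\in Q}\lambda_{\max}(C+A(y)),\tag{4.1}$$

where $C\in\mathcal S_n$ and $Q$ is any closed convex set. Suppose that we know $y_0\in Q$ and $R>0$ with $\|y_0-y^*\|_G\le R$ for some solution $y^*$.

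Entropy smoothing [10, Section 4] reaches absolute accuracy $\epsilon$ in a number of iterations proportional to $1/\epsilon$. Spectral bundle methods [3] collect eigenvectors in order to approximate the objective function. Our bundle instead collects feasible matrices, and so approximates the feasible set from inside.

**Theorem 3.** *For $0<\epsilon\le R$, problem (4.1) can be solved with absolute accuracy $\epsilon$ using $O\big((\sqrt n\,R/\epsilon)^{2/3}\big)$ projections.*

**Proof:** Take $\mathcal Q=C+A(Q)$. Then $P_{\mathcal Q}(Y)=C+A(y)$, where $y$ is the projection of $G^{-1}A^*(Y-C)$ onto $Q$. Start with $Y_0=C+A(y_0)$, $\mathcal B=\{Y_0\}$ and $L=\lambda_{\max}(Y_0)-R$. Run stages until $4\mu\le\epsilon$, and return a best point of $\operatorname{conv}\mathcal B$.

In each stage use a new model from Lemma 2, with $U=I_n$ and $\eta=(\sqrt n\,\mu^2/R^2)^{1/3}$. Both $R^2\eta^2/\mu^2$ and $\sqrt n/\eta$ equal $t=(\sqrt n\,R/\mu)^{2/3}\ge1$. By Theorem 2, the stage makes at most $82t$ projections and multiplies $\mu$ by at most $\frac34$. Summing the geometric series gives the claim. □

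## 5 Minimizing the spectral radius

We return to (1.1). To remove the dependence on $n$, we show that the sets $K(\mathcal B,\ell)$ lie within distance $O(\sqrt\mu)$ of a subspace of dimension at most $r^2$. A related separation of smooth and nonsmooth directions underlies the second-order bundle method of [12].

**Lemma 4.** *Let $\bar X\in\operatorname{conv}\mathcal B$ have $\lambda_{\max}(\bar X)=u\ge1$. Let the columns of $U$ be an orthonormal basis of the span of its eigenvectors with positive eigenvalues. Put $E=\{UMU^T:M=M^T\}$. Then every $Z\in K(\mathcal B,u-2\mu)$ satisfies*

$$P_EZ\in K_U,\qquad\|Z-P_EZ\|^2\le4\mu.$$

**Proof:** The first claim holds because $P_EZ=UU^TZUU^T$. Write $Z$ in blocks $Z_{11},Z_{12},Z_{22}$ with respect to the range of $U$ and its orthogonal complement. Let $\theta=\operatorname{tr}Z_{22}$. Then

$$u-2\mu\le\langle Z,\bar X\rangle\le u(1-\theta),$$

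so $\theta\le2\mu$. Since $Z\succeq0$, we have $\|Z_{12}\|^2\le\theta(1-\theta)$ and $\|Z_{22}\|\le\theta$. Thus $2\|Z_{12}\|^2+\|Z_{22}\|^2\le2\theta\le4\mu$. □

**Theorem 4.** *For $r\ge1$ and $\delta\in(0,1]$, a $\delta$-solution of (1.1) can be found deterministically with $O(T(r,\delta))$ projections.*

**Proof:** For $\delta\ge r^{-1/2}$ this is Lemma 7 in the Appendix. Let $\delta<r^{-1/2}$.

*Start.* By Lemma 7, at most $3\sqrt r$ projections give $y_0\in Q$ with $\phi(y_0)\le2\phi_*$. Multiply $A$ by a positive constant so that $\phi(y_0)=2$. This does not change the projections, and now $1\le\phi_*\le2$. Put

$$X(y)=A(y)\oplus(-A(y)),\qquad\mathcal Q=X(Q)\subset\mathcal S_{2n}.$$

Then $\lambda_{\max}(X(y))=\phi(y)$, and $X(y)$ has at most $r$ positive eigenvalues. Moreover, $\|X(y)\|^2=2\|y\|_G^2\le2r\phi(y)^2$. So, as in Section 4, $P_{\mathcal Q}$ costs one projection onto $Q$, and we may take $Y_0=0$ and $R^2=8r$.

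Start with $\mathcal B=\{X(y_0)\}$ and $L=1$. Run stages $k=0,1,\dots$ as long as their tolerances satisfy $4\mu_k>\delta$. We have $\mu_0=\frac14$ and $\mu_{k+1}\le\frac34\mu_k$. At the end $u(\mathcal B)\le L+\delta\le(1+\delta)\phi_*$, so a best point of $\operatorname{conv}\mathcal B$ gives a $\delta$-solution.

*Scales.* For $0<\mu\le1$ define

$$t(\mu)=\max\left\{\sqrt{r/\mu},\ \min\{(r/\mu)^{2/3},r^2\}\right\},\qquad\eta(\mu)=\mu\sqrt{t(\mu)/r}.$$

The function $t$ is nonincreasing and $\eta$ is increasing. Hence

$$1\le\eta(\mu)/\eta(\mu')\le\mu/\mu'\qquad\text{for }\mu'\le\mu.\tag{5.1}$$

Direct substitution gives

$$\frac{R^2\eta(\mu)^2}{\mu^2}=8t(\mu),\qquad\frac{\mu}{\eta(\mu)^2}\le t(\mu),\qquad\frac{\sqrt r}{\eta(\mu)}=t(\mu)\ \text{ if }\mu\ge r^{-2}.\tag{5.2}$$

Stage $k$ uses the scale $\eta(\mu_k)$. Write $t_k=t(\mu_k)$, $\hat\mu_k=\max\{\mu_k,r^{-2}\}$ and $\kappa_k=\ln(\hat\mu_k/\mu_k)$, with $\kappa_{-1}=0$.

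*Models.* At the start of stage $k$, apply Lemma 4 to a best point of $\operatorname{conv}\mathcal B$. We get a matrix $U$ with at most $r$ columns and a subspace $E$ with $\dim E\le r^2$. We build the model by Lemma 3, with this $E$, with $K'=K(\mathcal B,\ell)$, $\varrho^2=4\mu_k$ and $\eta'=\eta(\mu_k)$. By (5.2), $\varrho^2/(2\eta'^2)\le2t_k$. There are two cases.

(a) If $k=0$ or $\mu_{k-1}\ge r^{-2}$, apply Lemma 3 to the model of Lemma 2 at scale $\eta(\hat\mu_k)$, with $h$ the identity. By (5.1) and (5.2), the budget is at most

$$2t(\hat\mu_k)+r^2\kappa_k+2t_k\le4t_k+r^2(\kappa_k-\kappa_{k-1}),$$

since here $\kappa_{k-1}=0$.

(b) Otherwise, apply Lemma 3 to the final model of stage $k-1$, with $h(Z)=Z_0+3(Z-Z_0)$ from (3.1). Now $t_k\ge r^2$, so the remaining budget grows by at most

$$r^2\ln(3\mu_{k-1}/\mu_k)+2t_k\le4t_k+r^2(\kappa_k-\kappa_{k-1}).$$

*Count.* Budgets are never negative, and each null step uses $\frac1{40}$ of the budget. The differences $\kappa_k-\kappa_{k-1}$ telescope, and $\mu_k>\delta/4$ in every stage. Besides its null steps, stage $k$ makes at most $8t_k+1\le9t_k$ projections. Hence all stages together make at most

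$$169\sum_kt_k+40r^2\max\left\{0,\ \ln\frac4{r^2\delta}\right\}\tag{5.3}$$

projections.

Let $\delta\ge r^{-2}$. Since $t_k\le(r/\mu_k)^{2/3}$, the sum is $O((r/\delta)^{2/3})$. The second term of (5.3) vanishes unless $\delta<4r^{-2}$, and then it has the same bound.

Let $\delta<r^{-2}$. The stages with $\mu_k\ge r^{-2}$ contribute $O(r^2)$ to the sum. There are $O(\ln\frac e{r^2\delta})$ other stages, and for them $t_k\le r^2+\sqrt{r/\mu_k}$. Thus (5.3) is again $O(T(r,\delta))$. The initial $3\sqrt r$ projections are absorbed in both cases. □

Let us describe the remaining work. Let $S\subseteq R^{2n}$ be the sum of the ranges of the bundle matrices, so that $\dim S\le2r|\mathcal B|$. The value $u(\mathcal B)$ is given by a semidefinite program on $S$.

The component of $x$ orthogonal to the $x$-parts of all $g_i$ enters $V$ only through the term $\frac12\|x\|^2$, and we may set it to zero. So a center is found from a convex problem with at most $r^2$ variables plus one for each cut. Next, the sets $K(\mathcal B,\ell)$ are invariant under the orthogonal transformations that fix $S$ pointwise. By induction, $\hat Z$, $Z$ and $Z_0$ can therefore all be taken in the form $M+\tau I$, with the range of $M$ in $S$.

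Thus every auxiliary problem has dimension polynomial in $r$ and $1/\delta$, independently of $n$ and $m$. Apart from these problems and the projection, an iteration applies $A$, $A^*$ and a precomputed $G^{-1}$, and updates a basis of $S$. This takes $O(n^2m+n^3)$ operations, no more than in [10]. The saving in projections is therefore relevant when $n$ is very large compared with $r$ and $1/\delta$, or when projections are expensive. We claim no saving in total work when $r$ is comparable to $n$ and $Q$ is simple.

## 6 Lower complexity bound

In this section a method knows $A$, $r$ and $\delta$, and may perform any computation between projections. We use a resisting oracle and coordinatewise subdivision, both in the tradition of Nemirovskii and Yudin [9]. Woodworth and Srebro [15] used new orthogonal directions against proximal oracles. Here one block of variables has too few dimensions for that argument, so we attach the new directions to it through a second block.

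**Lemma 5.** *Let $d,k\ge1$ be integers and $M=dk$. There is a rule that offers finite sets $\mathcal F_1,\dots,\mathcal F_M\subset R^{d+1}$, where $\mathcal F_t$ depends on the earlier choices $f_1\in\mathcal F_1,\dots,f_{t-1}\in\mathcal F_{t-1}$, such that for all choices:*

1. *all offered vectors have norm at most $\sqrt2$;*
2. *$0\in\operatorname{conv}\mathcal F_t$, and $\mathcal F_{t+1}\subset\operatorname{conv}\mathcal F_t$ for $t<M$;*
3. *every point of $\operatorname{conv}\{f_1,\dots,f_M\}$ has norm at least $9^{-k}/\sqrt{2d}$.*

**Proof:** Identify $f\in R^{d+1}$ with the affine function $f(z)=\langle f,(1,z)\rangle$ on $R^d$. Each coordinate $i$ has a depth $j\le k$ and an interval $[c-h,c+h]$ with $h=3^{-j}/\sqrt d$. Initially $j=0$ and $c=0$.

The offered set consists of the constant function $1$ and, for each coordinate of depth $j<k$, the two functions

$$f_\sigma(z)=3^{-j}\left(\sigma(z^{(i)}-c)-h/3\right),\qquad\sigma=\pm1.$$

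If $f_\sigma$ is chosen, this coordinate gets depth $j+1$ and center $c+2\sigma h/3$. The new interval lies in the old one, and $f_\sigma\ge0$ on it. If the constant is chosen, nothing changes.

Property 1 follows from $|c|+h\le1$. Before each of the $M$ choices, some coordinate has depth below $k$. The average of its two functions is a negative constant, so $0\in\operatorname{conv}\mathcal F_t$.

A newly offered function has the form $3^{-j}(\frac{\sigma'}3(z^{(i)}-c)+\chi)$, where $\sigma'=\pm1$, $|\chi|\le7h/27$, and $j,c,h$ are the old values. Combine $f_+$, $f_-$ and $1$ with weights $\frac12(\lambda+\frac{\sigma'}3)$, $\frac12(\lambda-\frac{\sigma'}3)$ and $1-\lambda$, where $\frac13\le\lambda\le1$. This convex combination has the required slope. Its value at $z^{(i)}=c$ is $-3^{-j}h/3$ for $\lambda=1$ and at least $\frac59$ for $\lambda=\frac13$. So some $\lambda$ gives the value $3^{-j}\chi$, which proves property 2.

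Let $\bar z$ be the vector of the final centers. Then $\|(1,\bar z)\|\le\sqrt2$. All final intervals have half-length at least $3^{-k}/\sqrt d$, so $f_t(\bar z)\ge9^{-k}/\sqrt d$ for every $t$. This proves property 3. □

**Lemma 6.** *Let $R>0$ and $M=dk$. Suppose that a deterministic method makes fewer than $M$ Euclidean projections onto an unknown polytope $\mathcal P\subset R^{d+1}\times R^{2M}$ and returns a point $(f,v)\in\mathcal P$. Then there is a polytope containing a point $(0,v^*)$ with $\|v^*\|=R$, on which the output satisfies*

$$\|f\|>\frac{R}{54^kd}.$$

**Proof:** Treat the output as one more query, repeated if necessary, so that there are $M$ queries $a_1,\dots,a_M$. Multiply all vectors in Lemma 5 by $\beta=R/(4\sqrt M)$. Set $\mathcal P_0=\emptyset$.

After receiving $a_t$, choose a unit vector $e_t\in R^{2M}$ orthogonal to $e_1,\dots,e_{t-1}$ and to the $v$-parts of $a_1,\dots,a_t$. Put

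$$v_t=2\beta(2e_1+\dots+2e_{t-1}+e_t).$$

Choose $f_t\in\mathcal F_t$ to minimize the distance from $a_t$ to $\mathcal P_t=\operatorname{conv}(\mathcal P_{t-1}\cup\{(f_t,v_t)\})$. Answer with the point $x_t$ of $\mathcal P_t$ nearest to $a_t$. At the end, put

$$v^*=4\beta(e_1+\dots+e_M),\qquad\mathcal P=\operatorname{conv}(\mathcal P_M\cup\{(0,v^*)\}).$$

We check that $x_t$ is the projection of $a_t$ onto $\mathcal P$. Let $g=a_t-x_t$, and let $\theta$ be the weight of $(f_t,v_t)$ in the convex combination $x_t$. We claim that

$$\langle g,(f,v_t)-x_t\rangle\le4\beta^2\theta\qquad\text{for all }f\in\operatorname{conv}\mathcal F_t.\tag{6.1}$$

It suffices to consider $f\in\mathcal F_t$. If $\theta=0$, then $x_t\in\mathcal P_{t-1}$. By the choice of $f_t$, it is also the nearest point of $\operatorname{conv}(\mathcal P_{t-1}\cup\{(f,v_t)\})$, and (6.1) follows.

If $\theta>0$, then $\langle g,(f_t,v_t)-x_t\rangle=0$. Replacing $f_t$ by $f$, with the same weights, cannot reduce the distance to $a_t$. Thus $\|g-\theta(f-f_t,0)\|\ge\|g\|$, which gives

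$$\langle g,(f-f_t,0)\rangle\le\tfrac\theta2\|f-f_t\|^2\le4\beta^2\theta.$$

This proves (6.1).

Every vertex $x'$ added after step $t$, including $(0,v^*)$, has the form $(f,v_t+2\beta e_t+v')$. Here $f\in\operatorname{conv}\mathcal F_t$, and $v'$ is a combination of $e_{t+1},\dots,e_M$. We have $\langle g,(0,v')\rangle=0$ and $\langle g,(0,e_t)\rangle=-2\beta\theta$. By (6.1), $\langle g,x'-x_t\rangle\le0$. Hence all answers are correct for $\mathcal P$.

The output lies in $\mathcal P$, so it equals $x_M\in\mathcal P_M$. By Lemma 5,

$$\|f\|\ge\frac{\beta\,9^{-k}}{\sqrt{2d}}=\frac{R\,9^{-k}}{4d\sqrt{2k}}.$$

It remains to note that $4\sqrt{2k}<6^k$. □

**Theorem 5.** *Let $r\ge4$ and $\delta\in(0,1]$. A deterministic method that finds a $\delta$-solution of every instance of (1.1) with ranks at most $r$ makes $\Omega(T(r,\delta))$ projections on some such instance.*

**Proof:** At least one projection is necessary, since the output must be feasible. So we may ignore any bound below whose value is less than an absolute constant.

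For a rectangular matrix $\Gamma$, put $\mathcal D(\Gamma)=\begin{pmatrix}0&\Gamma\\\Gamma^T&0\end{pmatrix}$. Let $q=\lfloor r/4\rfloor$, and apply Lemma 6 with $R=\sqrt q$. Our instances have variables $y=(\tau,f,v)$, feasible set $Q=\{1\}\times\mathcal P$, and

$$A(y)=A'(\tau,f)\oplus\mathcal D(q^{-1/2}I_q\otimes v^T).$$

The second block has rank at most $2q$, spectral radius $\|v\|/\sqrt q$, and squared norm $2\|v\|^2$.

We use two choices of $A'$. Both have rank at most $2q$ and satisfy $\rho(A'(1,f))\ge\rho(A'(1,0))=1$. For both, $\|A'(\tau,f)\|^2=b\tau^2+2\|f\|^2$ with some $b>0$. Thus $A$ is injective, its ranks are at most $r$, and a projection onto $Q$ is a Euclidean projection onto $\mathcal P$. The point $(1,0,v^*)$ shows that $\phi_*=1$.

*First choice.* Let $d<q^2$ and $s=\lceil(d+1)/q\rceil\le q$. Place the entries of $f$ in an $s\times q$ matrix $\Gamma(f)$, padded with zeros. Put

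$$A'(\tau,f)=\tau I_{s+q}+\mathcal D(\Gamma(f)).$$

Then $\rho(A'(1,f))\ge1+\|f\|/\sqrt s$. By Lemma 6, at least $dk$ projections are necessary whenever

$$54^k\,d\,\delta\sqrt{s/q}\le1.\tag{6.2}$$

Since $s/q\le2\max\{1/q,d/q^2\}$, condition (6.2) holds for $k=1$ and $d\le\frac1{77}\min\{\sqrt q/\delta,(q/\delta)^{2/3}\}$. This gives the lower bound

$$\Omega\left(\min\{\sqrt r/\delta,\ (r/\delta)^{2/3},\ r^2\}\right),\tag{6.3}$$

which proves the theorem for $\delta\ge r^{-2}$.

Let $\delta<r^{-2}$ and $q\ge2$. Condition (6.2) holds for $d=q^2-1$ and $k=\lfloor\log_{54}\frac1{q^2\delta}\rfloor$. Together with (6.3), which covers the case $k=0$, this gives $\Omega(r^2\ln\frac e{r^2\delta})$.

*Second choice.* Let $k=1$ and $A'(\tau,f)=\mathcal D((\tau,f^T))$. This matrix has rank at most $2$ for every $d$, and $\rho(A'(1,f))^2=1+\|f\|^2$. A $\delta$-solution must therefore have $\|f\|^2\le3\delta$. By Lemma 6, at least $d$ projections are necessary whenever $54d\le\sqrt{q/(3\delta)}$. This gives $\Omega(\sqrt{r/\delta})$.

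For $q=1$ we have $r\le7$, and the last bound also dominates the logarithmic term. Combining the bounds proves the theorem for $\delta<r^{-2}$. □

In these instances $Q$ is a polytope, and $n$ and $m$ grow with $r$ and $1/\delta$. We have not proved the same bound for randomized methods or for affine sets $Q$.

## References

[1] K. M. Anstreicher. The volumetric barrier for semidefinite programming. *Mathematics of Operations Research* 25 (2000), 365–380.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences* 2 (2009), 183–202.

[3] C. Helmberg and F. Rendl. A spectral bundle method for semidefinite programming. *SIAM Journal on Optimization* 10 (2000), 673–696.

[4] Y. T. Lee and A. Sidford. Path finding methods for linear programming. *Proceedings of FOCS*, 2014.

[5] Y. T. Lee, A. Sidford and S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. *Proceedings of FOCS*, 2015.

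[6] C. Lemaréchal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. *Mathematical Programming* 69 (1995), 111–147.

[7] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

[8] D. Martínez-Rubio, B. Bullins, C. Guzmán and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

[9] A. S. Nemirovskii and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[10] Yu. Nesterov. Smoothing technique and its applications in semidefinite optimization. CORE DP 2004/73; *Mathematical Programming* 110 (2007), 245–259.

[11] Yu. Nesterov and A. Rodomanov. Gradient methods for stochastic optimization in relative scale. arXiv:2301.08352, 2023.

[12] F. Oustry. A second-order bundle method to minimize the maximum eigenvalue function. *Mathematical Programming* 89 (2000), 1–33.

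[13] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization* 38 (2000), 431–446.

[14] P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming* 73 (1996), 291–341.

[15] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29, 2016.

## 7 Appendix: Smoothing without the logarithm

The following lemma repeats the argument of [10, Section 5], with the Moreau envelope in place of the squared $l_p$ matrix norm. We do not regard it as new.

We use a standard fact [2, Theorem 4.4]. Let a convex function $F$ have an $L$-Lipschitz gradient on a Euclidean space, and let $X^*$ minimize it on a closed convex set. Then the accelerated projected gradient method, started at $0$, produces after $k\ge1$ projections a feasible point $X_k$ with

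$$F(X_k)-F(X^*)\le\frac{2L\|X^*\|^2}{(k+1)^2}.$$

**Lemma 7.** *For $\delta\in(0,1]$, a $\delta$-solution of (1.1) can be found with at most $\frac2\delta\sqrt{(1+\delta)r}$ projections.*

**Proof:** The function

$$F(X)=\min_{X'\in\mathcal S_n}\left\{\tfrac12\rho(X')^2+\tfrac1{2\delta}\|X-X'\|^2\right\}$$

is convex and has a $\frac1\delta$-Lipschitz gradient. Taking $X'=X$ gives $2F(X)\le\rho(X)^2$. The inequality $\rho(X)\le\rho(X')+\|X-X'\|$ and the Cauchy–Schwarz inequality give $\rho(X)^2\le2(1+\delta)F(X)$.

Let $X^*$ minimize $F$ on $A(Q)$, and put $F^*=F(X^*)$. Then $2F^*\le\phi_*^2$ and

$$\|X^*\|^2\le r\rho(X^*)^2\le2r(1+\delta)F^*.$$

For $k=\lfloor\frac2\delta\sqrt{(1+\delta)r}\rfloor$ we obtain $F(X_k)\le(1+\delta)F^*$. Hence

$$\rho(X_k)^2\le2(1+\delta)^2F^*\le(1+\delta)^2\phi_*^2.\qquad\square$$
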